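# A Sweep Approach for Approximating the Nearest Point of an Induced Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both objective functions of a bilevel program are strictly convex quadratics, the upper level seeks the point of the induced region nearest to a target. We ask how well the squared distance can be approximated in polynomial time. The upper variables are assumed to be unconstrained and to enter the lower level only through its objective, by a matrix of full row rank. We give an algorithm that sweeps a path in the induced region, and we prove a hardness bound. Both ratios depend only on the Hessians. They coincide when both Hessians are identity matrices, for any such coupling matrix, and for inverse linear programming with weighted errors in both the cost and the solution. In the unweighted inverse problem, the approximation threshold is $1/\arctan(3/4)\approx1.554$, unless P = NP.

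**Key Words.** Bilevel programming, quadratic programming, approximation algorithms, inverse optimization, computational complexity.

## 1. Introduction

We consider the quadratic bilevel program

$$\text{(QBP)}\quad \min_{u=(x,y)}\ F(u)=\tfrac12(u-u^0)^TC(u-u^0),$$
$$\text{s.t.}\quad y\in\operatorname{argmin}\{\tfrac12y^TQy+y^TSx+d^Ty:\ y\in Y\},$$

where $x\in\mathbb R^n$ and $Y=\{y\in\mathbb R^m:By\le b\}$ is nonempty. The data are rational, $C$ and $Q$ are symmetric positive definite, and $S$ has rank $m$. The feasible set is called the induced region, and $F^*$ denotes the optimal value.

Vicente, Savard, and Júdice (Ref. 1) designed descent methods for programs with these objective functions. Their model also has constraints involving $x$, and it allows any $S$. To enter the induced region, they ignore lower level optimality, solve the resulting relaxed problem, and compute the lower level response to its $x$-part. This first point can be poor. For $C=I$, $Q=1$, $S=-s$, $d=0$, $Y=\mathbb R$, and $u^0=(0,1)$, its value is $(1+s^2)F^*$. We therefore ask: what is the smallest ratio $F/F^*$ that a polynomial algorithm can guarantee?

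Linear bilevel programming is NP-hard (Refs. 2 and 3), and so is checking local optimality (Ref. 1). Constant ratios and APX-hardness are known for continuous network design (Refs. 4 and 5). APX-hardness is also known for pricing with a quadratic lower level (Ref. 6) and for the Lipschitz constant of a parametric quadratic program (Ref. 7). Approximation algorithms for integer lower levels appear in Ref. 8, and inverse optimization is surveyed in Ref. 9. We know of no published matching bounds for problem QBP.

Our answer is expressed by the following function of $\alpha,\beta>0$. With $\gamma=\max\{\alpha,\beta+2\}$, let

$$\frac1{\rho(\alpha,\beta)}=\frac{2}{\sqrt{\alpha\beta}}\arctan\frac{\sqrt{\alpha\beta}}{\gamma}+\frac{\gamma-\beta-2}{\gamma(1+\beta)}.\tag{1}$$

For every triple $(C,Q,S)$, we obtain an algorithm and a hardness bound of the form $\rho(\alpha,\beta)$, with parameters computed from the triple. The two bounds agree in the cases listed in Corollary 5.1. For instance, let $C=I$ and let $y$ be the Euclidean projection of $x$ onto $Y$. Then the threshold is approximately $1.0988$: every larger ratio is achievable, and every smaller ratio is NP-hard.

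The algorithm starts from a relaxation that is a special case of the convex reformulation of Bai, Mitchell, and Pang (Ref. 10). A standard monotonicity argument, in the spirit of Minty (Ref. 11) and Carlier (Ref. 12), turns its solution into a feasible point with ratio $1+\beta$. We show that this ratio can always be improved. The new ingredient is that the complementarity gap controls the signed area swept by any path in the induced region. Along a suitable path, this area controls a weighted average of the objective function.

The hardness proof converts a bad instance for the relaxation into a reduction. This general plan is familiar from Raghavendra (Ref. 13). The reduction rests on the difficulty of maximizing a norm over a polytope, a phenomenon studied by Brieden (Ref. 14).

Section 2 introduces the relaxation and the parameters, and Section 3 presents the algorithm. Worst-case instances are built in Section 4 and used for the complexity results in Section 5. Section 6 contains closing remarks.

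## 2. Problem Definition and Properties

Put $v=-(Qy+Sx+d)$ and $z=(y,v)$. A point $u$ lies in the induced region if and only if $z$ lies in

$$\mathcal N=\{(y,v):\ y\in Y,\ v^T(y'-y)\le0\text{ for all }y'\in Y\}.$$

The linear part $L$ of the map $u\mapsto z$ is onto, because $S$ has rank $m$. Let $z^0$ be the image of $u^0$, and let $M=(LC^{-1}L^T)^{-1}$. The best $u$ with a given image $z$ is

$$u=u^0+C^{-1}L^TM(z-z^0).\tag{2}$$

Thus, problem QBP is equivalent to

$$\min_{z\in\mathcal N}\ E(z)=\tfrac12(z-z^0)^TM(z-z^0).\tag{3}$$

Every rational positive-definite $M$ arises in this way, from $Q=I$, $S=-I$, and $C=L^TML$. Problem (3) is also an inverse linear program. It asks for the smallest correction of an observed solution $y^0$ and cost $v^0$ that makes the solution optimal for the cost.

**Definition 2.1.** For a fixed triple $T=(C,Q,S)$, the class QBP($T$) consists of the instances whose matrices are direct sums of any number of copies of those of $T$. The data $u^0,d,B,b$ are arbitrary, so the constraints may link the copies. The threshold of $T$ is the infimum of the ratios $F/F^*$ guaranteed by polynomial algorithms on this class.

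For $y\in Y$, define the gap

$$G(z)=\sup_{y'\in Y}v^T(y'-y).$$

It is nonnegative, and it vanishes exactly on $\mathcal N$. Let

$$J=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad \tau=\max\{\mu:\ M-\mu J\succeq0\}.$$

The number $\tau$ is positive and finite, and it does not depend on the number of copies. For $0<\mu\le\tau$, consider the penalized relaxed problem

$$(\mathrm{RP}_\mu)\quad\min_{y,\pi}\ E(y,B^T\pi)+\mu\,\pi^T(b-By),\qquad\text{s.t.}\quad By\le b,\ \ \pi\ge0.$$

This is a feasible convex quadratic program whose objective is nonnegative on its feasible set. For rational $\mu$, it can be solved exactly in polynomial time (Ref. 15). Let $(\bar y,\bar\pi)$ be a solution, and put $\bar z=(\bar y,B^T\bar\pi)$. Linear programming duality gives

$$E(\bar z)+\mu G(\bar z)\le F^*.\tag{4}$$

Given a nonsingular matrix $W$, we use the coordinates of Ref. 11,

$$\xi=(Wy+W^{-T}v)/\sqrt2,\qquad\eta=(Wy-W^{-T}v)/\sqrt2.$$

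For any two vectors $z$ and $z'$,

$$2y^Tv=|\xi|^2-|\eta|^2,\qquad y^Tv'-v^Ty'=\eta^T\xi'-\xi^T\eta'.\tag{5}$$

With $D=W^TW$, we have $\alpha|\xi|^2+\beta|\eta|^2=z^T\hat Mz$, where

$$\hat M=\frac12\begin{bmatrix}(\alpha+\beta)D&(\alpha-\beta)I\\(\alpha-\beta)I&(\alpha+\beta)D^{-1}\end{bmatrix}.$$

The next two definitions supply the parameters of the upper and lower bounds, respectively.

**Definition 2.2.** A scaling consists of positive numbers $\mu,\alpha,\beta$ and a symmetric positive-definite matrix $D$ such that $\mu J\preceq M\preceq\mu\hat M$.

Scalings always exist: take $\mu=\tau$, $D=I$, and $\alpha=\beta$ large. Setting $\eta=0$ shows that every scaling has $\alpha\ge1$.

**Definition 2.3.** For $0\ne p\in\mathbb R^m$, consider the positive-definite form in two scalar variables

$$\varphi_p(U,V)=\tau^{-1}\min\{z^TMz:\ y=Up,\ p^Tv=V\}.$$

Rescale $p$ so that $U^2$ and $V^2$ have equal coefficients. Then $\varphi_p=\alpha\xi^2+\beta\eta^2$, where $\xi=(U+V)/\sqrt2$ and $\eta=(U-V)/\sqrt2$. We call $(\alpha,\beta)$ a directional pair of $T$.

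Throughout, we write

$$t_0=\frac\beta\gamma,\qquad w=\frac{\gamma-\beta-2}{2\gamma(1+\beta)},\qquad q(t)=\alpha t^2+\beta,\qquad q_0=q(t_0).$$

Note that $w\ge0$ and $\alpha t_0\le\beta$, and that at least one of these holds with equality.

**Lemma 2.1.** We have $1+\beta/2<\rho(\alpha,\beta)<1+\beta$, and

$$\frac1\rho=\int_{-t_0}^{t_0}\frac{dt}{q(t)}+2w,\tag{6}$$

$$2w\beta=1-t_0-\frac{1+t_0}{1+\beta},\qquad 2wq_0=1-t_0^2-\frac{(1+t_0)^2}{1+\beta}.\tag{7}$$

**Proof.** Identity (6) and the first identity in (7) follow by direct computation. The second follows from the first, since $wq_0=w\beta(1+t_0)$.

On $[-t_0,t_0]$, we have $\beta\le q\le\beta(1+t_0)$. Hence the integral in (6) lies strictly between $2/(\gamma+\beta)$ and $2/\gamma$. Therefore,

$$\frac1{1+\beta}=\frac2{\gamma+\beta}+\frac{\gamma-\beta-2}{(\gamma+\beta)(1+\beta)}<\frac1\rho<\frac{1+t_0}{1+\beta}\le\frac2{2+\beta}.\qquad\square$$

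## 3. Sweep Algorithm

Fix a scaling and a point $\bar z=(\bar y,\bar v)$ with $\bar y\in Y$ and $G(\bar z)<\infty$. Put

$$z^c=\bar z-(\mu\hat M)^{-1}M(\bar z-z^0).\tag{8}$$

In this section, $(\xi,\eta)$ are the coordinates of $z-z^c$, and $\Phi(z)=\alpha|\xi|^2+\beta|\eta|^2$. The functions $E$ and $\mu\Phi/2$ have the same gradient at $\bar z$, and $M\preceq\mu\hat M$. Hence, for a constant $c_0$,

$$E(z)\le c_0+\mu\Phi(z)/2\quad\text{for all }z,\text{ with equality at }\bar z.\tag{9}$$

Taking $z=z^c$ shows that $c_0\ge0$. It remains to find a point of $\mathcal N$ where $\Phi$ is small.

**3.1. A Path in the Induced Region.** For $|t|\le t_0$ and $\sigma\in\mathbb R$, consider the affine subspace

$$\xi-t\eta=\sigma\bar\xi.\tag{10}$$

In the original variables, its equation is

$$(1-t)D(y-y^c)+(1+t)(v-v^c)=\sigma r,\qquad r=D(\bar y-y^c)+\bar v-v^c.$$

Since $t_0<1$, this subspace meets $\mathcal N$ in exactly one point $z(t,\sigma)$. Indeed, membership in $\mathcal N$ is then the optimality condition of the strictly convex program

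$$\min_{y\in Y}\ \tfrac12(1-t)(y-y^c)^TD(y-y^c)-\big((1+t)v^c+\sigma r\big)^Ty.\tag{11}$$

Any two points of $\mathcal N$ satisfy $(y'-y)^T(v'-v)\ge0$, which by (5) means $|\eta'-\eta|\le|\xi'-\xi|$. Subtract the equations (10) for $z(t,\sigma)$ and $z(t',\sigma')$, and use $1-t_0\ge2/(2+\beta)$. This yields

$$|\eta'-\eta|\le|\xi'-\xi|\le(1+\beta/2)\big(|\sigma'-\sigma|\,|\bar\xi|+|t'-t|\,|\eta|\big).\tag{12}$$

We follow the path

$$z(t)=z(t,\sigma(t)),\qquad\sigma(t)=\sqrt{q(t)/q_0},\qquad|t|\le t_0.$$

Here $\sigma(\pm t_0)=1$, $\dot\sigma=\alpha t\sigma/q$, and $|\dot\sigma|\le\alpha t_0/\beta\le1$. Comparison with $t=0$ in (12) shows that the path is bounded. A second use of (12) shows that it is Lipschitz. Subscripts $\pm$ denote values at $\pm t_0$.

The choice of $\sigma$ comes from mechanics. The subspaces (10) are carried along by the Hamiltonian flow of $\Phi$, and the integral in the next lemma is an action integral.

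**3.2. Area Inequality.**

**Lemma 3.1.** Let $z(t)$, $|t|\le t_0$, be any Lipschitz path in $\mathcal N$, and let $P=(y-\bar y)^T(v-\bar v)$. Then

$$\int_{-t_0}^{t_0}\big[(y-\bar y)^T\dot v-(v-\bar v)^T\dot y\big]\,dt\le2G(\bar z)+P_++P_-.$$

**Proof.** The function $s\mapsto v(t)^Ty(s)$ is largest at $s=t$, so $v^T\dot y=0$ almost everywhere. The integrand therefore equals $\dot P+2\bar v^T\dot y$, and the integral equals

$$P_+-P_-+2\bar v^T(y_+-\bar y)+2\bar v^T(\bar y-y_-).$$

By definition, $\bar v^T(y_+-\bar y)\le G(\bar z)$. Moreover,

$$\bar v^T(\bar y-y_-)=P_-+v_-^T(\bar y-y_-)\le P_-.\qquad\square$$

**Theorem 3.1.** The path of Section 3.1 satisfies

$$\int_{-t_0}^{t_0}\frac{\Phi(z(t))}{q(t)}\,dt+w\Phi(z_+)+w\Phi(z_-)\le\Phi(\bar z)+2G(\bar z).\tag{13}$$

Consequently, some $t^*$ satisfies $\Phi(z(t^*))\le\rho(\alpha,\beta)\big(\Phi(\bar z)+2G(\bar z)\big)$.

**Proof.** By (5), the integral in Lemma 3.1 is

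$$\int\big[(\eta-\bar\eta)^T\dot\xi-(\xi-\bar\xi)^T\dot\eta\big]\,dt.$$

Substitute $\xi=t\eta+\sigma\bar\xi$, and integrate the term $(\sigma-1)\bar\xi^T\dot\eta$ by parts. No boundary term appears, because $\sigma(\pm t_0)=1$. The integral becomes

$$\int\big(|\eta|^2+2\dot\sigma\,\bar\xi^T\eta\big)\,dt-t_0\bar\eta^T(\eta_++\eta_-).$$

Since $\xi_\pm-\bar\xi=\pm t_0\eta_\pm$, identity (5) gives $2P_\pm=t_0^2|\eta_\pm|^2-|\eta_\pm-\bar\eta|^2$. Lemma 3.1 now reads

$$\int\big(|\eta|^2+2\dot\sigma\,\bar\xi^T\eta\big)\,dt\le2G(\bar z)-|\bar\eta|^2+\sum_\pm\Big[(1+t_0)\bar\eta^T\eta_\pm-\tfrac12(1-t_0^2)|\eta_\pm|^2\Big].\tag{14}$$

Expanding $\Phi$ along the path gives

$$\Phi/q=|\eta|^2+2\dot\sigma\,\bar\xi^T\eta+\alpha|\bar\xi|^2/q_0,$$
$$\Phi(z_\pm)=q_0|\eta_\pm|^2\pm2\alpha t_0\bar\xi^T\eta_\pm+\alpha|\bar\xi|^2.$$

By (14) and (7), the left side of (13) is therefore at most

$$2G(\bar z)-|\bar\eta|^2+\Big(\frac{2\alpha t_0}{q_0}+2\alpha w\Big)|\bar\xi|^2+\sum_\pm\Big[\big((1+t_0)\bar\eta\pm2w\alpha t_0\bar\xi\big)^T\eta_\pm-\frac{(1+t_0)^2}{2(1+\beta)}|\eta_\pm|^2\Big].$$

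Maximize each bracket over $\eta_\pm$. The terms in $\bar\xi^T\bar\eta$ cancel in the sum, and we obtain the bound $2G(\bar z)+\beta|\bar\eta|^2+c_1|\bar\xi|^2$, where

$$c_1=\frac{2\alpha t_0}{q_0}+2\alpha w+(1+\beta)\Big(\frac{2w\alpha t_0}{1+t_0}\Big)^2.$$

If $w=0$, then $c_1\le2\alpha/\gamma\le\alpha$. If $w>0$, then $\gamma=\alpha$, $\alpha t_0=\beta$, and $2w\le1/(1+\beta)$. The three terms of $c_1$ are then at most $2$, $\alpha-\beta-2$, and $\beta$, respectively. So $c_1\le\alpha$ in both cases, which proves (13).

By (6), the weights in (13) have total mass $1/\rho$. This gives the last assertion. □

**3.3. Steps of the Algorithm.** The input is an instance, a rational scaling, and a positive integer $N$.

Step 1. Solve problem $\mathrm{RP}_\mu$ to obtain $\bar z$, and compute $z^c$ from (8).

Step 2. For $j=-N,\dots,N$, set $t_j=jt_0/N$, and choose a rational $\sigma_j$ within $t_0/N$ of $\sigma(t_j)$. Compute $z(t_j,\sigma_j)$ from (11).

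Step 3. Among these points, select one with the least value of $E$. Return the corresponding point (2).

**Theorem 3.2.** Let $0<\epsilon\le1$, and let a rational scaling be given. For a suitable $N=O((1+\beta)^{3/2}/\epsilon)$, the algorithm returns a point $u$ of the induced region with

$$F(u)\le(1+\epsilon)\rho(\alpha,\beta)F^*.$$

The running time is polynomial in $\beta$, $1/\epsilon$, and the size of the instance and the scaling.

**Proof.** The algorithm solves $2N+2$ convex quadratic programs with rational data. Each point in Step 2 lies exactly in $\mathcal N$.

Let $\Theta=\rho\,(\Phi(\bar z)+2G(\bar z))$, and let $t^*$ be as in Theorem 3.1. Then $|\bar\xi|\le\sqrt\Theta$ and $|\eta(t^*)|\le\sqrt{\Theta/\beta}$. Some index $j$ satisfies $|t_j-t^*|\le t_0/N$, and hence $|\sigma_j-\sigma(t^*)|\le2t_0/N$. We also have $t_0\sqrt{\alpha+\beta}\le\sqrt{2\beta}$. By (12) and the triangle inequality,

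$$\sqrt{\Phi(z(t_j,\sigma_j))}\le\Big(1+\frac{\sqrt2\,(1+\beta/2)(1+2\sqrt\beta)}N\Big)\sqrt\Theta.$$

For $N$ of the stated order, this gives $\Phi(z(t_j,\sigma_j))\le(1+\epsilon)\Theta$. Using (9), $c_0\ge0$, and (4), we conclude that

$$F(u)\le c_0+(1+\epsilon)\mu\Theta/2\le(1+\epsilon)\rho\,\big(E(\bar z)+\mu G(\bar z)\big)\le(1+\epsilon)\rho F^*.\qquad\square$$

No nondegeneracy assumption is needed. Any descent method started from the returned point keeps the guarantee.

A real scaling can be made rational with an arbitrarily small change of $(\alpha,\beta)$. Decrease $\mu$ slightly, increase $\alpha$ and $\beta$ so that both matrix inequalities are strict, and round. A scaling of $T$ also extends to direct sums, and $\rho$ is continuous. Hence the threshold of $T$ is at most $\rho(\alpha,\beta)$ for every scaling.

## 4. Worst-Case Instances for the Relaxed Problem

The following instances have an induced region that bends around a level set of the upper objective.

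**Theorem 4.1.** Let $(\alpha,\beta)$ be a directional pair of $T$, and let $\rho'<\rho(\alpha,\beta)$. There are an instance in QBP($T$) with bounded $Y$ and a rational point $\bar z$ with $\bar y\in Y$ such that

$$F^*>\rho'\big(E(\bar z)+\tau G(\bar z)\big).$$

**Proof.** We use $p$ and the planar coordinates of Definition 2.3.

*A planar curve.* Take the arc of the ellipse $\alpha\xi^2+\beta\eta^2=1$ on which $\alpha|\xi|\le\beta\eta$. Continue it by its two tangent half-lines, which have slopes $\pm1$. The resulting curve $\Gamma$ is the graph of a 1-Lipschitz function of $\xi$, and $\varphi_p\ge1$ on $\Gamma$.

In the coordinates $(U,V)$, the curve $\Gamma$ is a complete nondecreasing curve that starts horizontally and ends vertically. It is therefore the graph of the subdifferential of a closed convex function $g$ (Ref. 16, Theorem 24.3). The domain of $g$ is a half-line $(-\infty,U_{\max}]$, on which $g$ is continuous.

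Put

$$\eta_0=q_0^{-1/2},\qquad\xi_0=t_0\eta_0,\qquad h=(\xi_0+\eta_0)/(1+\beta).$$

The points $A_\pm=(\pm\xi_0,\eta_0)$ lie on the arc. By (7), $\eta_0-h-\xi_0=2w\beta\eta_0\ge0$.

Let $(\bar U,\bar V)$ be the point with $(\xi,\eta)=(0,h)$, and let $g^*$ be the conjugate of $g$. The number

$$\Delta=g(\bar U)+g^*(\bar V)-\bar U\bar V$$

is the area enclosed by $\Gamma$ and the lines $U=\bar U$ and $V=\bar V$. This is the region below $\Gamma$ and above $\eta=h+|\xi|$. Cut it along the segments from $(0,h)$ to $A_\pm$.

The middle part is the elliptic sector between the origin and $A_\pm$, less two triangles. The sector has area $\frac12\int_{-t_0}^{t_0}dt/q$, and the triangles have total area $h\xi_0$.

If $w>0$, then $A_\pm$ are the ends of the arc, and each outer part is a right triangle of area $((\eta_0-h)^2-\xi_0^2)/4$. If $w=0$, there are no outer parts, and this expression vanishes. In both cases, (6) and (7) give

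$$\beta h^2+2\Delta=\int_{-t_0}^{t_0}\frac{dt}q+\eta_0^2\Big(1-t_0^2-\frac{(1+t_0)^2}{1+\beta}\Big)=\frac1\rho.\tag{15}$$

*A compact convex constraint set.* Choose $R$ larger than $|U|$ and $|V|$ on the set $\{\varphi_p\le1\}$. For small $\epsilon>0$, take two copies of $T$ and put

$$Y=\{(U_1p,U_2p):\ U_1\ge-R,\ \ \epsilon g(U_1)\le U_2\le1\}.$$

Let the target be $y^0=0$ and $v^0=(0,-p/(\epsilon|p|^2))$. For $v=(v^1,v^2)$, write $V_i=p^Tv^i$. The gap depends on $v$ only through $V_1$ and $V_2$. For given $U_i$ and $V_i$, the least value of $E$ is

$$\tfrac\tau2\big[\varphi_p(U_1,V_1)+\varphi_p(U_2,V_2+1/\epsilon)\big].$$

Let $\bar z$ attain this value for $(U_1,V_1)=(\bar U,\bar V)$ and $(U_2,V_2)=(\epsilon g(\bar U),-1/\epsilon)$. Then $G(\bar z)\le\Delta$, and (15) yields

$$E(\bar z)+\tau G(\bar z)\le\frac{\tau}{2\rho}+O(\epsilon^2).$$

Now consider a point of $\mathcal N$ with $E\le\tau/2$. Then $|U_1|$, $|V_1|$, and $|V_2+1/\epsilon|$ are less than $R$. In particular $V_2<0$, so $U_2=\epsilon g(U_1)$. Moreover, $U_1$ maximizes the concave function $V_1U+\epsilon V_2g(U)$ over $U\ge-R$, and this bound is inactive. Hence

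$$(U_1,\ V_1/|\epsilon V_2|)\in\Gamma.$$

Since $|\epsilon V_2|=1+O(\epsilon)$, we get $\varphi_p(U_1,V_1)\ge1-O(\epsilon)$. Thus $F^*\ge\tau/2-O(\epsilon)$. Fix $\epsilon$ so small that the required strict inequality holds.

*Rational data.* Approximate $Y$ by rational polytopes in the Hausdorff metric. Approximate $z^0$ and $\bar z$ by rational points, keeping $\bar y$ in the polytope. The support functions converge uniformly on bounded sets, so $E(\bar z)+\tau G(\bar z)$ converges. For the same reason, every limit of feasible points of the approximating problems lies in $\mathcal N$. As $E$ is coercive, the lower limit of their optimal values is at least $F^*$. The strict inequality therefore holds for a sufficiently close approximation. □

## 5. Improving the Ratio Is NP-Hard

An instance of Label Cover consists of a bipartite graph with edge set $\mathcal E$ and a map $\psi_e:\{1,\dots,k\}\to\{1,\dots,k\}$ for each edge. A labeling of the vertices satisfies $e$ if $\psi_e$ sends the label of its left end to the label of its right end.

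We use the following theorem (Refs. 17 and 18). For every $\delta>0$, there is a $k$ for which it is NP-hard to distinguish between these cases:

(a) some labeling satisfies all edges;

(b) every labeling satisfies at most $\delta|\mathcal E|$ edges.

**Theorem 5.1.** Fix an instance in QBP($T$) with bounded constraint set $Y_0=\{y:By\le b\}$, objective $E_0$, gap $G_0$, and optimal value $F_0^*$. Fix a rational point $\bar z$ with $\bar y\in Y_0$, and put $c=E_0(\bar z)+\tau G_0(\bar z)$. If $0<2\epsilon<F_0^*-c$, then it is NP-hard to distinguish instances in QBP($T$) with $F^*\le c+\epsilon$ from those with $F^*\ge F_0^*-\epsilon$.

**Proof.** Write $\bar G=G_0(\bar z)$, and let $M$ and $J$ refer to a single copy of $T$. A nonzero vector in the kernel of $M-\tau J$ satisfies $\frac12z^TMz=\tau y^Tv>0$. By scaling and rounding it, we obtain a rational $\hat z=(\hat y,\hat v)$ with

$$\hat y^T\hat v>\bar G,\qquad\tfrac12\hat z^TM\hat z\le\tau\bar G+\epsilon.$$

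Take a Label Cover instance, with $\delta$ to be chosen below. By taking disjoint copies, we may assume that $|\mathcal E|=s^2$ for an integer $s$.

A pair $j=(e,i)$ is said to propose the label $i$ to the left end of $e$ and the label $\psi_e(i)$ to its right end. Let $\mathcal K$ be the family of sets of pairs that propose pairwise distinct labels to one common vertex. These sets have at most $k$ elements, so there are polynomially many of them.

Add to the fixed instance one copy of $T$ for each pair $j$, with variables $(y^j,v^j)$ and target zero. Write $\lambda(K)=\sum_{j\in K}\lambda_j$, and define the new set $Y$ by

$$y^j=\lambda_j\hat y/s,\qquad\lambda\ge0,$$
$$\lambda(K)\le1,\qquad By+\lambda(K)(b-B\bar y)\le b,\qquad K\in\mathcal K.$$

Since $\hat y\neq0$, each $\lambda_j$ is a linear function of $y^j$, so no further variables are needed. The set $Y$ contains $Y_0\times\{0\}$, and each of its points has $y\in Y_0$.

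*Case* (a). Fix a labeling that satisfies all edges. Let $\lambda^*_{(e,i)}=1$ if $i$ is the label of the left end of $e$, and let it be $0$ otherwise. Then $|\lambda^*|^2=s^2$, and $\lambda^*(K)\le1$ for all $K\in\mathcal K$. Consider the point

$$(y,v)=\bar z,\qquad(y^j,v^j)=\lambda_j^*\hat z/s.$$

It satisfies the constraints, and its objective value is $E_0(\bar z)+\frac12\hat z^TM\hat z\le c+\epsilon$. We show that it lies in $\mathcal N$.

By duality, there is a $\pi\ge0$ with $B^T\pi=\bar v$ and $\pi^T(b-B\bar y)=\bar G$. Take any feasible $(y,\lambda)$, and put $\theta=\max_K\lambda(K)\le1$. Then $B(y-\bar y)\le(1-\theta)(b-B\bar y)$, and hence

$$\bar v^T(y-\bar y)\le(1-\theta)\bar G.$$

Singletons belong to $\mathcal K$, so every $\lambda_j\le\theta$. It follows that

$$\sum_j(v^j)^T(\lambda_j-\lambda_j^*)\hat y/s\le-(1-\theta)\hat y^T\hat v.$$

The two right sides have a nonpositive sum, as required. Thus $F^*\le c+\epsilon$.

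*Case* (b). Let $\lambda$ be feasible. For a vertex $o$, let $P_o(i)$ be the largest $\lambda_j$ among the pairs that propose $i$ to $o$, or zero if there is no such pair. Choosing one maximizer for each proposed label gives a member of $\mathcal K$. Hence $\sum_iP_o(i)\le1$.

Label the vertices independently, giving $o$ the label $i$ with probability at least $P_o(i)$. An edge $e$ is then satisfied with probability at least $\sum_i\lambda_{(e,i)}^2$. Therefore $|\lambda|^2\le\delta s^2$, and the vector $y'=(y^j)_j$ satisfies $|y'|\le|\hat y|\sqrt\delta$.

Consider a point of $\mathcal N$ with objective value at most $F_0^*$. Its part $v'=(v^j)_j$ has norm at most a constant $R$ that depends only on $T$ and $F_0^*$. Since $Y_0\times\{0\}\subseteq Y$,

$$G_0(y,v)\le v'^Ty'\le R|\hat y|\sqrt\delta.$$

The function $G_0$ is continuous and $E_0$ is coercive. So the minimum of $E_0$, subject to $y\in Y_0$ and this bound on $G_0$, tends to $F_0^*$ as $\delta\to0$. Choose $\delta$ so that this minimum is at least $F_0^*-\epsilon$. The choice does not depend on $k$ or on the graph. The new objective is at least $E_0(y,v)$, and so $F^*\ge F_0^*-\epsilon$. □

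These instances have bounded $Y$. After a translation, the sign constraints $x,y\ge0$ of Ref. 1 can be added without affecting either case.

**Theorem 5.2.** Let $(\alpha,\beta)$ be a directional pair of $T$. It is NP-hard to approximate $F^*$ on QBP($T$) within any constant factor smaller than $\rho(\alpha,\beta)$. If the same pair occurs in a scaling and P ≠ NP, then the threshold of $T$ equals $\rho(\alpha,\beta)$.

**Proof.** Apply Theorem 5.1, with $\epsilon$ small, to the instance of Theorem 4.1. The matching upper bound was obtained in Section 3.3. □

Since $\rho>1$, no class QBP($T$) has a polynomial approximation scheme unless P = NP. The two bounds meet in the following cases.

**Corollary 5.1.** Assume that P ≠ NP.

(i) Let $C=I$ and $Q=I$. Let $s_1\le s_2$ be the extreme singular values of the full row rank matrix $S$, and put $r_i=\sqrt{1+s_i^2}$. The threshold is

$$\rho\Big(\frac{r_2-1}{r_1-1},\ \frac{r_2-1}{r_1+1}\Big).$$

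(ii) Let $M=\operatorname{diag}(M_1,M_2)$ in the inverse problem (3), where $M_1$ weights $y$ and $M_2$ weights $v$. Let $\kappa$ be the square root of the ratio of the largest to the smallest eigenvalue of $M_1M_2$. The threshold is

$$\frac{\kappa}{2\arctan\big(\kappa/(\kappa+2)\big)}.$$

(iii) Let $T$ have one lower variable, so that $M=(m_{ij})$ has order two. The threshold is

$$\frac{\sqrt\beta}{2\arctan\big(\sqrt\beta/(\beta+2)\big)},\qquad\beta=\frac{\sqrt{m_{11}m_{22}}-m_{12}}{\sqrt{m_{11}m_{22}}+m_{12}}.$$

**Proof.** Suppose that some $W$ gives

$$z^TMz=\sum_i(a_i\xi_i^2+b_i\eta_i^2),\qquad a_1=\max_ia_i,\quad b_1=\max_ib_i.$$

Then $\tau=\min_ia_i$, and the pair $(a_1/\tau,b_1/\tau)$ occurs in a scaling with $\mu=\tau$. It is also the directional pair of $p=W^{-1}e_1$. We exhibit such a $W$ in each case, up to a permutation of coordinates.

(i) Here $z^TMz=|y|^2+(y+v)^T(SS^T)^{-1}(y+v)$. Write $I+SS^T=O\Lambda^2O^T$, with $O$ orthogonal and $\Lambda$ positive diagonal, and take $W=\Lambda^{1/2}O^T$. Then $a_i=1/(\Lambda_{ii}-1)$ and $b_i=1/(\Lambda_{ii}+1)$. Both are largest when $\Lambda_{ii}=r_1$.

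(ii) Write $M_2=ZZ^T$ and $Z^TM_1Z=O\Lambda^2O^T$, and take $W=\Lambda^{1/2}O^TZ^{-1}$. Then $a_i=b_i=\Lambda_{ii}$, so $\alpha=\beta=\kappa$.

(iii) Take $W=(m_{11}/m_{22})^{1/4}$. Then $a_1=\sqrt{m_{11}m_{22}}+m_{12}$ and $b_1=\sqrt{m_{11}m_{22}}-m_{12}$. □

For $S=-I$, case (i) gives $\rho(1,3-2\sqrt2)\approx1.0988$. For $M=I$, case (ii) gives

$$\frac1{2\arctan(1/3)}=\frac1{\arctan(3/4)}\approx1.554,$$

whereas the monotonicity bound $1+\beta$ equals $2$.

Finally, let $C=I$, $Q=I$, and $S=-sI$ with $s\ne0$, as in the example of Section 1. Then $\alpha=1$ and $\beta<1$, so the pair $(1,1)$ also occurs in a scaling. The sweep algorithm thus guarantees a ratio below $1.555$ for every $s$ and every polyhedron $Y$. The first induced region point of Ref. 1 can have ratio $1+s^2$.

## 6. Conclusions

We have studied strictly convex quadratic bilevel programs in which unconstrained upper variables control the whole linear term of the lower objective and do not enter the constraints. For every triple of matrices, the approximation threshold lies between two values of the function (1), provided that P ≠ NP. In the cases of Corollary 5.1, these values agree, and one relaxed problem followed by a one-parameter sweep is optimal among polynomial algorithms.

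For other triples, Theorem 5.1 shows that the worst ratio of problem $\mathrm{RP}_\tau$ is still the threshold for estimating the optimal value. We have no formula for that ratio in general, and we do not know whether a feasible point approaching it can always be found in polynomial time. Constraints on the upper variables are also outside the present analysis, since the path of Section 3 may violate them.
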